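# Near-Optimal Supervisory Control of Probabilistic Discrete Event Systems under Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation of an unachievable specification is studied in the model of Deng, Yang and Qiu. The plant and the specification are finite probabilistic generators with rational probabilities, and the specification is a probabilistic sublanguage of the plant. Let $u$ be the number of events that are controllable but unobservable. A probabilistic P-supervisor is constructed whose closed loop is within a factor $O(\sqrt{u+1})$ of the least achievable Hellinger distance to the specification. The factor does not depend on the numbers of states or other events, or on the length of the runs. The supervisor works on-line, in polynomial time per observation. The order $\sqrt u$ is optimal unless P = NP: for each fixed $u\ge3$, guaranteeing a factor below $\sqrt{u-1}$ is NP-hard. For the undiscounted probabilistic bisimilarity distance, a variant of the supervisor is within an absolute constant factor of the optimum.

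## 1. Introduction

A probabilistic discrete event system (PDES) is an automaton whose transitions occur with given probabilities. The control of PDESs under full observation was developed by Lawford and Wonham [2], Kumar and Garg [3], and Pantelic *et al.* [4]. A probabilistic specification imposes exact equalities, so a small change of its numbers can make it unachievable. One then wants the closest achievable behavior.

Pantelic and Lawford [5] solved such a closest-approximation problem for a bisimulation pseudometric. Their supervisor observes every event, and their closed loop renormalizes the probabilities of the enabled events.

Deng, Yang and Qiu [1] introduced the probabilistic P-supervisor, which has a partial observation. They characterized the achievable specifications by two conditions that can be tested in polynomial time. For an unachievable specification they proposed its infimal probabilistic controllable and observable superlanguage. This language is optimal for the inclusion order. However, it can be almost maximally far from the specification when another achievable language is very close (Example 1).

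In this paper we ask whether an efficient P-supervisor can always come nearly as close to the specification as the best one does.

The known results on neighboring problems are mostly negative. Optimal policies of general partially observable Markov decision processes are hard or impossible to approximate [6], [7]. Kiefer and Tang [8] proved that the threshold problem for minimizing the bisimilarity distance in labelled Markov decision processes is undecidable. Rohatgi *et al.* [9] studied approximation ratios for the squared Hellinger distance when a sequential model is learned from samples. They showed that next-token prediction objectives lose a factor proportional to the horizon, and their constant-factor estimator is not computationally efficient. To our knowledge, no guarantee relative to the closest achievable language was known for P-supervisors.

We show that the answer is positive, and that the price is determined by the number $u$ of unobservable controllable events. For the Hellinger distance, Theorem 1 gives the ratio $O(\sqrt{u+1})$ in polynomial time per observation. The comparison is with all P-supervisors, including those with infinite memory. In particular, the ratio is an absolute constant when all controllable events are observable. Theorem 2 gives a matching lower bound, assuming P ≠ NP. For the undiscounted bisimilarity distance we obtain an absolute constant for every $u$. The constants are large, and we have not optimized them.

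Two ideas come from elsewhere. The comparison of a global distance with accumulated one-step distances (Lemma 1) belongs to the theory of Hellinger processes [10]; see also Jayram [11]. Reducing the weight of whatever has already been paid for is the local-ratio idea for covering problems [12], which Koufogiannakis and Young [13] extended to on-line problems with submodular costs. The new ingredients are the rule that selects the control action and the proof that all observable controllable events together cost only as much as one unobservable event.

Section 2 fixes the notation. Section 3 replaces the distances by local losses. Section 4 presents the supervisor and proves its guarantee. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Notation and Preliminaries

The plant is $G=(X,x_0,\Sigma,\delta,\rho)$. Here $\delta$ is a deterministic partial transition function, and $\rho(x,\sigma)$ is the probability of $\sigma$ at $x$. With probability $1-\sum_\sigma\rho(x,\sigma)$ the plant terminates. The number $L_G(s)$ is the product of the probabilities along $s$. The specification $H=(Q,q_0,\Sigma,\delta_H,\rho_H)$ is of the same kind. All probabilities are rational and written in binary.

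For $s\in supp(L_H)$ let $v(s)=(\delta(x_0,s),\delta_H(q_0,s))$, and let $V$ be the set of these pairs. For $v=(x,q)$ put
$$g_v(\sigma)=\rho(x,\sigma),\qquad p_v(\sigma)=\rho_H(q,\sigma).$$
As in [1], we assume throughout that $L_H$ is a *probabilistic sublanguage* of $L_G$. This means that $supp(L_H)\subseteq supp(L_G)$ and $p_v(\sigma)\le g_v(\sigma)$.

The controllable, uncontrollable and observable events form the sets $\Sigma_c$, $\Sigma_{uc}$ and $\Sigma_o$. The projection onto $\Sigma_o^*$ is $P$. We put $U=\Sigma_c\setminus\Sigma_o$ and $u=|U|$.

By [1, Theorem 1], a probabilistic P-supervisor is equivalent to a *scaling-factor function* $K$. It assigns to each observation $t$ the enabling probabilities $K(t)(\sigma)\in[0,1]$, which equal $1$ on $\Sigma_{uc}$. We call $K$ a supervisor. Its closed loop is defined in [1] by
$$L_{K/G}(s\sigma)=L_{K/G}(s)\,\rho(\delta(x_0,s),\sigma)\,K(P(s))(\sigma),\tag{1}$$
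starting from the value $1$ on the empty string. All our results concern this semantics. It is convenient to use the *blocking vector*
$$y(t)=\mathbf 1-K(t)\in Y,\qquad Y=\{y\in[0,1]^\Sigma: y_\sigma=0\text{ for }\sigma\in\Sigma_{uc}\}.$$

Let $s,s_1,s_2\in supp(L_H)$ with $P(s_1)=P(s_2)$. By (1), every closed loop $L=L_{K/G}$ satisfies
$$L(s\sigma)=g_{v(s)}(\sigma)L(s)\qquad(\sigma\in\Sigma_{uc}),\tag{2}$$
$$g_{v(s_1)}(\sigma)L(s_1)L(s_2\sigma)=g_{v(s_2)}(\sigma)L(s_2)L(s_1\sigma)\qquad(\sigma\in\Sigma_c).\tag{3}$$
For $L=L_H$, these identities are probabilistic controllability and observability. We use the following known result.

**Proposition 1** ([1, Theorem 2]). *If $L_H$ satisfies (2) and (3), then $L_{K/G}=L_H$ for the supervisor with $K(t)(\sigma)=p_{v(s)}(\sigma)/g_{v(s)}(\sigma)$ on $\Sigma_c$. Here $s\in supp(L_H)$ is any string with $P(s)=t$ and $g_{v(s)}(\sigma)>0$, and the value is $0$ if there is none.*

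Let $\bot$ denote termination and let $\Sigma_\bot=\Sigma\cup\{\bot\}$. Put $r_v^y(\sigma)=g_v(\sigma)(1-y_\sigma)$. Extend $p_v$ and $r_v^y$ to probability distributions on $\Sigma_\bot$, and write $e_v=p_v(\bot)$. We pad terminated runs with $\bot$. Then $L_H$ and $L_{K/G}$ define probability measures $\mu$ and $\nu$ on $\Sigma_\bot^\omega$.

**Definition 1.** The *Hellinger distance* $h(K)$ and the *bisimilarity distance* $d(K)$ between the closed loop and the specification are given by
$$h(K)^2=1-\lim_n\sum_{s\in\Sigma_\bot^n}\sqrt{\mu(s)\nu(s)},$$
$$d(K)=1-\lim_n\sum_{s\in\Sigma_\bot^n}\ \prod_{s'a\text{ prefix of }s}\min\{\mu(a\mid s'),\nu(a\mid s')\}.$$
The total variation distance between $\mu$ and $\nu$ is denoted by $tv(K)$.

The distance $d$ is the undiscounted distance of [14], specialized to generators with deterministic transition functions. We use the standard inequalities
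$$h^2\le tv\le\sqrt2\,h,\qquad tv\le d.\tag{4}$$

**Example 1.** Let $\sigma_1,\sigma_2,\sigma_3$ be unobservable, with only $\sigma_1$ controllable. Both $G$ and $H$ start with $\sigma_2$ with probability $1-\varepsilon$, and with $\sigma_3$ otherwise. After $\sigma_2$, the plant executes $\sigma_1$ and stops, whereas the specification stops at once. After $\sigma_3$, both are in a state whose only transition is a $\sigma_1$-loop of probability $1-\varepsilon^2$.

A supervisor is a single enabling probability $k$. The choice $k=0$ gives $h^2\le\varepsilon$. In general $h^2\ge(1-\varepsilon)(1-\sqrt{1-k})$. The infimal superlanguage has $k=1$, and hence $h^2=1-\varepsilon$. Averaging the desired factors over the expected attempts of $\sigma_1$ also gives $k\to1$ as $\varepsilon\to0$, because the rare branch supplies almost all attempts.

**Definition 2.** An *on-line polynomial algorithm* is a deterministic algorithm that receives $G$ and $H$ and then reads observable events one at a time. After each observation $t$ it outputs a rational vector $K(t)$, in time polynomial in the input size and $|t|$.

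## 3. Local Losses

We treat two cases together.

- In *Case H*, $J(K)=h(K)^2$ and $\ell_v(y)=\frac12\sum_{a\in\Sigma_\bot}\big(\sqrt{p_v(a)}-\sqrt{r_v^y(a)}\big)^2$.
- In *Case B*, $J(K)=d(K)$ and $\ell_v(y)=\frac12\sum_{a\in\Sigma_\bot}|p_v(a)-r_v^y(a)|$.

Draw a run from $\mu$. Number its steps $i=0,1,\dots$, up to and including the step that draws $\bot$, if there is one. Let $v_i$ and $t_i$ be the state and the observation just before step $i$. Define
$$\Phi(K)=\mathbb E\min\Big\{1,\sum_i\ell_{v_i}(y(t_i))\Big\}.$$

**Lemma 1.** *In both cases, $J(K)/8\le\Phi(K)\le4J(K)$.*

*Proof.* It suffices to prove this for the versions $J_n,\Phi_n$ restricted to the first $n$ steps.

At a string $s$ with $\mu(s)>0$, let $p,r$ be the two next-step distributions and $\ell=\ell(s)$ their loss. After termination, both are concentrated on $\bot$. Put $\kappa_s(a)=\sqrt{p(a)r(a)}$ in Case H and $\kappa_s(a)=\min\{p(a),r(a)\}$ in Case B. Let $\lambda(s)$ be the product of these numbers along $s$, with $\lambda(s)=0$ if $\mu(s)=0$. Since $\sum_a\kappa_s(a)=1-\ell(s)$,
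$$J_n=1-\sum_{|s|=n}\lambda(s)=\sum_{|s|<n}\lambda(s)\ell(s).$$

Let $\phi(s)\in[0,1]$ be the integrand of $\Phi_n$. The length-$n$ extensions of a string $s'$ have total $\lambda$-mass at most $\lambda(s')$. Hence $\sum_{|s|=n}\lambda(s)\phi(s)\le J_n$. In Case H, the inequality $\mu\le2\lambda+(\sqrt\mu-\sqrt\nu)^2$ gives $\Phi_n\le4J_n$. In Case B, we have $\lambda\le\mu$ and $\sum_{|s|=n}(\mu-\lambda)=J_n$, so $\Phi_n\le2J_n$.

For the converse, put $j(s)=0$ for $|s|=n$, and $j(s)=\ell+\sum_a\kappa_s(a)j(sa)$ for $|s|<n$. Then $j\in[0,1]$, and its value on the empty string is $J_n$. Let $\bar j$ and $\mathrm{Var}$ be the mean and variance of $j(sa)$ under $p$. In both cases $\kappa_s\le\sqrt{pr}$ and $\sum_a(\sqrt p-\sqrt r)^2\le2\ell$. By Cauchy–Schwarz,
$$j(s)\le\ell+\bar j+\sum_a\sqrt p\,(\sqrt r-\sqrt p)\,(j(sa)-\bar j)\le\bar j+\ell+\sqrt{2\ell\,\mathrm{Var}}.$$

On $[0,1]$, the function $\chi(x)=x+x^2/2$ is increasing, 2-Lipschitz and at most $2$. Also $2\sqrt{2\ell\,\mathrm{Var}}\le4\ell+\mathrm{Var}/2$. Therefore
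$$\chi(j(s))\le\chi(\bar j)+\tfrac12\mathrm{Var}+6\ell=6\ell+\sum_ap(a)\chi(j(sa))\le8\ell+(1-\ell)\sum_ap(a)\chi(j(sa)).$$
Induction gives $J_n\le8\,\mathbb E\big[1-\prod_{i<n}(1-\ell_{v_i}(y(t_i)))\big]\le8\Phi_n$. ∎

Thus no run costs more than $1$, however many errors occur on it. The averaging rule of Example 1 ignores this truncation.

To work with linear programs, we replace $\ell_v$ by a piecewise linear function $z_v$. Let $\zeta\le1$ be a power of $2$. For $p,\Delta\ge0$ put
$$\tilde\psi(p,\Delta)=\max\Big\{\zeta\Delta,\ \max_{0\le j\le\log_2(1/\zeta)}\big(2^{-j}\Delta-4^{-j}p\big)\Big\},$$
where $j$ ranges over the integers. Define
$$z_v(y)=\tfrac12\sum_{a\in\Sigma_\bot}\tilde\psi\big(p_v(a),|p_v(a)-r_v^y(a)|\big)\quad\text{in Case H},$$
$$z_v(y)=\tfrac12\sum_{\sigma\in\Sigma}|p_v(\sigma)-r_v^y(\sigma)|\quad\text{in Case B}.$$
We also write $m_v(y)=\sum_{\sigma\in\Sigma}p_v(\sigma)y_\sigma$.

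**Lemma 2.** *In both cases, $z_v:Y\to[0,1]$ is convex and 1-Lipschitz for the maximum norm, and $\ell_v/8\le z_v\le6\ell_v+\zeta$. In Case H, moreover,*
$$z_v(y)\le e_v+m_v(y),\qquad m_v(y)\le2e_v+2z_v(y),\tag{5}$$
$$\sum_{\sigma}p_v(\sigma)(y_\sigma-y'_\sigma)^2\le32\big(z_v(y)+z_v(y')\big).\tag{6}$$

*Proof.* As a function of $\Delta$, $\tilde\psi$ is convex, vanishes at $0$ and has slopes in $(0,1]$. The vector $r_v^y$ is affine in $y$, and $\sum_a|r_v^y(a)-r_v^{y'}(a)|\le2\|y-y'\|_\infty$. This gives the range, convexity and the Lipschitz bound. In Case B we have $z_v\le\ell_v\le2z_v$.

In Case H, let $\Delta=|p-r|>0$, $x=\Delta/\max\{p,\Delta\}$ and $\psi=x\Delta$. For $\Delta=0$ let $\psi=0$. The number $(\sqrt p+\sqrt r)^2$ lies between $\max\{p,\Delta\}$ and $6\max\{p,\Delta\}$. Hence
$$\psi/6\le(\sqrt p-\sqrt r)^2\le\psi.$$
Each term $2^{-j}\Delta-4^{-j}p$ is at most $\min\{\Delta,\Delta^2/p\}=\psi$, so $\tilde\psi\le\psi+\zeta\Delta$. If $x<2\zeta$, then $\zeta\Delta\ge\psi/2$. Otherwise choose $2^{-j}\in(x/4,x/2]$. Since $xp\le\Delta$, the corresponding term is at least $2^{-j}\Delta/2\ge\psi/8$. Thus $\tilde\psi\ge\psi/8$, and the comparison with $\ell_v$ follows.

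Since $g_v\ge p_v$ on $\Sigma$,
$$z_v(y)\le\sum_a\big(p_v(a)-r_v^y(a)\big)^+\le e_v+m_v(y).$$
Also $m_v(y)\le r_v^y(\bot)$, and the term $j=0$ for $a=\bot$ gives $r_v^y(\bot)-2e_v\le2z_v(y)$. This proves (5).

For $p_v(\sigma)>0$ put $\bar y_\sigma=1-p_v(\sigma)/g_v(\sigma)$. The difference $\Delta$ for the event $\sigma$ is at least $p_v(\sigma)|y_\sigma-\bar y_\sigma|$. Hence $\psi\ge p_v(\sigma)(y_\sigma-\bar y_\sigma)^2$, and so $\sum_\sigma p_v(\sigma)(y_\sigma-\bar y_\sigma)^2\le16z_v(y)$. The same holds for $y'$, and (6) follows. ∎

The steps with $t_i=t$ form the *period* $t$ of a run. A period can be infinite, so one more modification is needed.

A *trap* is a closed communicating class $R\subseteq V$ of the specification chain in which neither termination nor an observable event is possible. Let $\Sigma_R$ be the set of events occurring in $R$. Let $p_{\min}$ be the least positive $p_v(a)$, and put $B=|V|p_{\min}^{-|V|}$. From any state, with probability at least $p_{\min}^{|V|}$, the period ends or a trap is entered within $|V|$ steps. Thus a period spends at most $B$ steps outside traps in expectation.

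Fix a rational $\eta\in(0,1]$. For periods with $|t|=n$, let $\xi=\xi_n$ be the largest power of $2$ not exceeding $\eta/(2|\Sigma||V|B(n+1)^2)$, and use $\zeta=\zeta_n=\xi_n^2$. Then
$$\zeta_n\le\tfrac14,\qquad\sum_n\xi_n\le\frac{\eta}{|\Sigma||V|B}.\tag{7}$$

**Definition 3.** The *reduced chain* is obtained by replacing each trap $R$ by one state. This state has a loop for each $\sigma\in\Sigma_R$, with $p_R(\sigma)=g_R(\sigma)=(1-\xi)/|\Sigma_R|$, and it has $e_R=\xi$. On the reduced chain define
$$\Psi(K)=\mathbb E\min\Big\{1,\sum_iz_{v_i}(y(t_i))\Big\}.$$
Let $K^\circ$ be obtained from $K$ by replacing each $y_\sigma(t)\le4|\Sigma|\xi_{|t|}$ by $0$.

**Lemma 3.** *For every supervisor $K$,*
$$\Psi(K)\le6\Phi(K)+\eta,\qquad\Phi(K^\circ)\le14\Psi(K)+32\eta.$$

The proof is in Appendix A. In the reduced chain, a period has expected length at most $B+1/\xi\le2B/\xi$.

## 4. A Near-Optimal Probabilistic P-Supervisor

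In Algorithm 1 and Lemmas 4–7, all runs and expectations refer to the reduced chain. Its state set is again denoted by $V$.

### 4.1 Synthesis Algorithm

The supervisor maintains a row vector $\alpha\ge0$ on $V$, which weights the states where the current period may have started. Initially, $\alpha$ is the indicator of the initial state.

For each period the supervisor computes *loads* $b_v>0$. Every visit to $v$ in that period multiplies the weight of the run by $1/(1+b_v)$. Let $T$ be the matrix of the unobservable transition probabilities $p$, and let $T_\sigma$ be the matrix for $\sigma\in\Sigma_o$. Put
$$\Gamma=\mathrm{diag}\big(1/(1+b_v)\big),\qquad Z=(I-\Gamma T)^{-1},$$
$$w_v(b)=(\alpha Z)_v\,\big(Z\Gamma(I-T)\mathbf 1\big)_v,\qquad\pi(\sigma)=\alpha(I-T)^{-1}T_\sigma\mathbf 1.$$
Thus $w_v(b)$ is the expected number of visits to $v$ in the period, where each run is weighted by $\alpha$ and by the factors of its *whole* period. The number $\pi(\sigma)$ is the $\alpha$-weighted probability that the period ends with $\sigma$.

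**Algorithm 1.** At the observation $t$, do the following.

1. Set $b_v=\zeta$ for all $v$, and set $\tau=0$.
2. While $\tau<1$, perform a *round*:
   - (a) Put $f(y)=\sum_vw_v(b)z_v(y)$, $c=\min_Yf$ and $\mathcal C=\{y\in Y:f(y)\le2c\}$.
   - (b) *In Case H*, let $y^0$ maximize $\sum_{\sigma\in\Sigma_o}\pi(\sigma)y_\sigma$ over $\mathcal C$. For each $\sigma\in U$, let $y^\sigma$ maximize $y_\sigma$ over $\mathcal C$. Let $\hat y$ be the average of these $u+1$ vectors.
   - (c) *In Case B*, write $f(y)=\sum_\sigma f_\sigma(y_\sigma)$ according to the definition of $z_v$, and let $c_\sigma=\min_{y\in Y}f_\sigma(y_\sigma)$. Let $\hat y$ be the largest vector of $Y$ with $f_\sigma(\hat y_\sigma)\le2c_\sigma$ for all $\sigma$.
   - (d) Let $\hat z_v$ be $z_v(\hat y)$ rounded up to a multiple of $\zeta$. Let $\theta$ be the largest of $1,\frac12,\frac14,\dots$ with $\theta\hat z\le b$. Add $\theta\hat z$ to $b$ and $\theta$ to $\tau$.
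3. Output $y(t)=\tau^{-1}\sum\theta\hat y$, where the sum is over the rounds.
4. When $\sigma$ is observed, replace $\alpha$ by $\alpha Z\Gamma T_\sigma$, using the final loads. If this vector is nonzero, divide it by its largest entry and round all entries down to multiples of $\zeta_{|t|+1}$.

In both cases $\hat y\in\mathcal C$. At the end, $1\le\tau<2$ and $b_v\le\zeta+2\le9/4$. By convexity, the final loads satisfy
$$z_v(y(t))\le b_v.\tag{8}$$

A round with $\theta=1$ is the last one. Any other round multiplies some $b_v$ by more than $3/2$. So there are $O(|V|\log(1/\zeta))$ rounds. Since $\theta\ge\zeta$, the loads are multiples of $\zeta^2$. Each round therefore solves linear systems and linear programs of size polynomial in the input size and $\log(1/\zeta)$. The time per observation is polynomial in the input size, $\log(1/\eta)$ and $\log(|t|+2)$.

**Remark 1.** The best supervisor may give up on some runs, and the algorithm does not know which ones. Step 2(b) blocks as much as the budget $2c$ allows, so that such runs lose their weight when they distort the decision. Each event of $U$ gets its own maximization. The observable events can share one, because runs that use them in unusual proportions are exposed by the observation.

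### 4.2 Approximation Theorem

Let $K$ be the output of Algorithm 1. Write $\mathbb E_t$ for the expectation restricted to the runs in which period $t$ occurs, without normalization. Let $I_t$ be the set of steps of that period.

Give each run the initial weight $1$, and let $W_t$ be its weight on entering period $t$. For the current loads $b$ put
$$W=W_t\prod_{i\in I_t}(1+b_{v_i})^{-1}.$$
Let $W_t^+\le W$ be this number for the final loads. The weight $W_{t\sigma}$ is $W_t^+$ times the factor in $[0,1]$ by which the rounding in Step 4 reduces the entry of the state reached.

Up to a common scalar, $\alpha_v$ equals $\mathbb E_t[W_t;\ \text{the period starts at }v]$. Scaling $\alpha$ changes neither $\mathcal C$ nor the maximizers, so in the analysis we take this scalar to be $1$. Then
$$f(y)=\mathbb E_t\Big[W\sum_{i\in I_t}z_{v_i}(y)\Big],\qquad\pi(\sigma)=\mathbb E_t\Big[W_t\sum_{i\in I_t}p_{v_i}(\sigma)\Big].$$
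Put $\Lambda_t=\mathbb E_t[W_t-W_t^+]$ and $\Lambda=\sum_t\Lambda_t\le1$. Below, $\sum\theta(\cdots)$ denotes a sum over all rounds of all periods.

**Lemma 4.** *We have $\Psi(K)\le2\Lambda+2\eta$ and $\Lambda\le2\sum\theta c+6\eta$.*

*Proof.* Let $A$ be the sum of the final loads along a run. Its limiting weight $W_\infty$ is at most $1/(1+A)$, so $\min\{1,A\}\le2(1-W_\infty)$. The rounding on entering period $t$ removes expected weight at most $|V|\zeta_{|t|}\mathbb E_t[1]$. By (7), these amounts sum to at most $\eta$. Now (8) gives the first inequality.

Increasing $b$ by $b'\ge0$ decreases $W$ by at most $W\sum_{i\in I_t}b'_{v_i}$. A period has expected length at most $2B/\xi$. So the initial loads remove expected weight at most $2B\xi\,\mathbb E_t[1]$, and a round removes at most $\theta f(\hat y)+2\theta B\xi\,\mathbb E_t[1]$. The second inequality follows from $f(\hat y)\le2c$, $\tau<2$ and (7). ∎

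The next lemma compares the entry weights with the current weights.

**Lemma 5.** *Let $0\le\varphi_v\le p_v(\Sigma_o)$ for all $v$. Let $D\in[0,1]$ be a random variable determined on entering period $t$. Then*
$$\mathbb E_t\Big[DW_t\sum_{i\in I_t}\varphi_{v_i}\Big]\le2\,\mathbb E_t\Big[DW\sum_{i\in I_t}\varphi_{v_i}\Big]+2\,\mathbb E_t[D(W_t-W)].$$

*Proof.* Condition on the history at entry. Let $\omega=\prod_{i\in I_t}(1+b_{v_i})^{-1}$, and let $\omega_i$ be its conditional expectation just before step $i$. Let $i_0$ be the first step of the period with $\omega_i<1/2$, and put $i_0=\infty$ if there is none. With sums restricted to $I_t$,
$$\mathbb E\sum_{i<i_0}\varphi_{v_i}\le2\,\mathbb E\sum_i\omega_i\varphi_{v_i}=2\,\mathbb E\Big[\omega\sum_i\varphi_{v_i}\Big].$$
A period contains at most one observable event. Hence
$$\mathbb E\sum_{i\ge i_0}\varphi_{v_i}\le\mathbb E\sum_{i\ge i_0}p_{v_i}(\Sigma_o)\le\Pr(i_0<\infty)\le2\,\mathbb E[1-\omega].$$
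Add the two bounds, multiply by $DW_t$, and integrate. ∎

Now fix any competing supervisor $K^*$, with blocking vectors $y^*(t)$. Define
$$D_i=1-\prod_{j<i}\big(1-z_{v_j}(y^*(t_j))\big).$$
This measures how far $K^*$ has given up on the run. It is nondecreasing and is determined before step $i$. Let $D_\infty$ be its final value or limit, and put
$$F=\mathbb E D_\infty\le\Psi(K^*).$$

Let $D_t$ and $D_t^+$ be the values just before and just after period $t$. For a round of this period and a function $\varphi$ on $V$, define
$$\langle\varphi\rangle_D=\mathbb E_t\Big[W\sum_{i\in I_t}D_i\varphi_{v_i}\Big],\qquad\langle\varphi\rangle_L=\mathbb E_t\Big[W\sum_{i\in I_t}(1-D_i)\varphi_{v_i}\Big],$$
where $W$ is taken at the start of the round. Thus $f(y)=\langle z(y)\rangle_D+\langle z(y)\rangle_L$. Finally, put
$$N_t=\mathbb E_t[D_t^+-D_t],\qquad M_t=\mathbb E_t[D_t(W_t-W_t^+)],$$
$$\pi^D(\sigma)=\mathbb E_t\Big[D_tW_t\sum_{i\in I_t}p_{v_i}(\sigma)\Big]=\mathbb E_{t\sigma}[D_tW_t],\qquad\Omega_t=\sum_{\sigma\in\Sigma_o}\frac{(\pi^D(\sigma)-\beta\pi(\sigma))^2}{\pi(\sigma)}.$$
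Here $\beta=\sum_{\Sigma_o}\pi^D/\sum_{\Sigma_o}\pi$, and $0/0=0$.

**Lemma 6.** *We have*
$$\sum\theta\langle z(y^*(t))\rangle_L\le2F,\qquad\sum\theta\langle e\rangle_D\le2F,\qquad\sum\theta\langle z(\hat y)\rangle_D\le4F.$$
*Each of $\sum_tN_t$, $\sum_tM_t$ and $\sum_t\Omega_t$ is at most $F$.*

*Proof.* We have $W\le1$, and the numbers $\theta$ of one period sum to less than $2$. The first bound follows from $\sum_i(1-D_i)z_{v_i}(y^*(t_i))=D_\infty$. The second follows from
$$\mathbb E\sum_iD_ie_{v_i}=\mathbb E\sum_iD_i\,\mathbf 1[\text{step }i\text{ draws }\bot]\le F.$$

For the third bound, fix a run. At the start of a round, let $A$ be the sum of the final loads over its earlier periods and the current loads over its current period. Since $\ln(1+x)\ge x/2$ on $[0,9/4]$, we have $W\le\exp(-A/2)$. The round raises $A$ to some $A'\le2A$. Therefore
$$\theta W\sum_{i\in I_t}z_{v_i}(\hat y)\le\exp(-A/2)(A'-A)\le\int_A^{A'}\exp(-x/4)\,dx.$$
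The intervals of different rounds do not overlap, so the total along the run is at most $4$. Multiply by $D_\infty\ge D_i$ and take expectations.

The bounds for $N_t$ and $M_t$ follow by telescoping along each run.

For $\Omega_t$, consider $\Pi(x,x')=xx'/(x+x')=x-x^2/(x+x')$ for $x,x'\ge0$. This function is nondecreasing and 1-Lipschitz in each argument. Put
$$\Pi_t=\Pi\big(\mathbb E_t[W_tD_t],\,\mathbb E_t[W_t(1-D_t)]\big).$$
Expanding the squares in $\Omega_t$ gives
$$\Omega_t+\sum_\sigma\Pi\big(\pi^D(\sigma),\pi(\sigma)-\pi^D(\sigma)\big)=\Pi\Big(\sum_\sigma\pi^D(\sigma),\ \sum_\sigma(\pi(\sigma)-\pi^D(\sigma))\Big)\le\Pi_t.$$
Since $W_{t\sigma}\le W_t\le1$ and $D_{t\sigma}=D_t^+\ge D_t$,
$$\Pi_{t\sigma}\le\Pi\big(\pi^D(\sigma),\pi(\sigma)-\pi^D(\sigma)\big)+\mathbb E_{t\sigma}[D_t^+-D_t].$$
Thus $\Omega_t\le\Pi_t-\sum_\sigma\Pi_{t\sigma}+N_t$. We have $\Pi_t\ge0$, with equality at the empty observation. Summing over $|t|\le n$ and letting $n\to\infty$ gives $\sum_t\Omega_t\le\sum_tN_t\le F$. ∎

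**Lemma 7.** *In Case H, $\Lambda\le1200(u+1)F+7\eta$. In Case B, $\Lambda\le16F+6\eta$.*

*Proof.* Fix a round of period $t$ and write $y^*=y^*(t)$. We first find $y'\in\mathcal C$ with
$$c\le\langle z(y^*)\rangle_L+\langle z(y')\rangle_D.\tag{9}$$
If $y^*\in\mathcal C$, take $y'=y^*$. Otherwise take $y'$ with $f(y')=2c$ on the segment from a minimizer of $f$ to $y^*$. Convexity gives $\langle z(y')\rangle_L\le c+\langle z(y^*)\rangle_L$, and (9) follows.

*Case B.* Apply this argument separately to each $f_\sigma$, and sum. This gives (9) for a vector $y'$ with $0\le y'\le\hat y$. By convexity in each coordinate, $z_v(y')\le z_v(0)+z_v(\hat y)$. Also $z_v(0)=\frac12\sum_\sigma(g_v(\sigma)-p_v(\sigma))\le e_v$. Lemma 6 now gives $\sum\theta c\le8F$, and Lemma 4 finishes this case.

*Case H.* By (5), $\langle z(y')\rangle_D\le\langle e\rangle_D+\langle m(y')\rangle_D$. Split $m=m^U+m^o$ into the sums over $U$ and over $\Sigma_o$. Since $y'_\sigma\le y^\sigma_\sigma$ for $\sigma\in U$,
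$$\langle m^U(y')\rangle_D\le\sum_{\sigma\in U}\langle m(y^\sigma)\rangle_D.\tag{10}$$

In the rest of the proof, sums over $\sigma$ range over $\Sigma_o$. Write $D_i=D_t+(D_i-D_t)$. A period contains at most one observable event, so $\mathbb E_t\sum_{i\in I_t}(D_i-D_t)p_{v_i}(\Sigma_o)\le N_t$. Hence
$$\langle m^o(y')\rangle_D\le N_t+\sum_\sigma\pi^D(\sigma)y'_\sigma.$$
The choice of $y^0$ gives $\sum_\sigma\pi(\sigma)(y'_\sigma-y^0_\sigma)\le0$. Therefore
$$\langle m^o(y')\rangle_D\le N_t+\sum_\sigma\pi^D(\sigma)y^0_\sigma+\sum_\sigma\big(\pi^D(\sigma)-\beta\pi(\sigma)\big)(y'_\sigma-y^0_\sigma).\tag{11}$$

By Lemma 5 with $D=D_t$ and $\varphi=m^o(y^0)$, the first sum in (11) is at most $2\langle m(y^0)\rangle_D+2M_t$.

Next apply Lemma 5 with $D=1$ and $\varphi_v=\sum_\sigma p_v(\sigma)(y'_\sigma-y^0_\sigma)^2$. Together with (6), it gives
$$\sum_\sigma\pi(\sigma)(y'_\sigma-y^0_\sigma)^2\le64\big(f(y')+f(y^0)\big)+2\Lambda_t\le256c+2\Lambda_t.$$
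By Cauchy–Schwarz, the second sum in (11) is at most
$$\sqrt{\Omega_t(256c+2\Lambda_t)}\le128\,\Omega_t+\frac c2+\frac{\Lambda_t}{256}.$$

Since $m$ is linear, its values at the $u+1$ vectors of Step 2(b) sum to $(u+1)m(\hat y)$. By (5), $m(\hat y)\le2e+2z(\hat y)$. Combining these estimates with (9)–(11), we obtain
$$\frac c2\le\langle z(y^*)\rangle_L+\langle e\rangle_D+4(u+1)\big(\langle e\rangle_D+\langle z(\hat y)\rangle_D\big)+N_t+2M_t+128\,\Omega_t+\frac{\Lambda_t}{256}.$$
Multiply by $\theta$ and sum over all rounds. By Lemma 6 and $\tau<2$,
$$\tfrac12\sum\theta c\le\big(24(u+1)+266\big)F+\frac{\Lambda}{128}.$$
Lemma 4 gives $\Lambda\le1160(u+1)F+\Lambda/32+6\eta$. Since $\Lambda$ is finite, the claim follows. ∎

**Theorem 1 (Approximation Theorem).** *There is an absolute constant $C$ with the following property. For plants and specifications as in Section 2, there are on-line polynomial algorithms producing supervisors $K_1$ and $K_2$ such that*
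$$h(K_1)\le C\sqrt{u+1}\,\inf_{K^*}h(K^*),\qquad d(K_2)\le C\inf_{K^*}d(K^*).$$
*The infima range over all probabilistic P-supervisors. The time spent at the observation $t$ is polynomial in the input size and $\log(|t|+2)$.*

*Proof.* First test (2) and (3) for $L_H$. As in [1, Algorithms 1 and 2], this is a breadth-first search of $V$ and of the pairs in $V\times V$ reachable by strings with equal projections.

If both identities hold, use the exact supervisor of Proposition 1. It is implemented by tracking the set of states $v(s)$ with $P(s)=t$.

Otherwise the search returns a violation by strings of length at most $|V|^2$. Let $\gamma>0$ be the absolute difference of the two sides. It is a rational number of polynomial length. Every closed loop satisfies the identity, and replacing $L_H$ by $L_{K^*/G}$ changes the difference by at most $4\,tv(K^*)$. Thus $tv(K^*)\ge\gamma/4$. By (4), $\eta=\gamma^2/32$ satisfies $\eta\le J(K^*)$ for every $K^*$, in both cases.

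Run Algorithm 1 with this $\eta$, and use $K^\circ$. By Lemmas 1, 3 and 4,
$$J(K^\circ)\le8\Phi(K^\circ)\le112\,\Psi(K)+256\eta\le224\Lambda+480\eta.$$
By Lemmas 3 and 1,
$$F\le\Psi(K^*)\le24J(K^*)+\eta\le25J(K^*).$$
Lemma 7 now gives $J(K^\circ)\le O(u+1)J(K^*)$ in Case H, and $J(K^\circ)\le O(1)J(K^*)$ in Case B. The time bound follows from Section 4.1, since $\log(1/\eta)$ is polynomial in the input size. ∎

By (4), the theorem also gives a bound in total variation.

**Corollary 1.** *If some supervisor $K^*$ has $tv(K^*)\le\varepsilon$, then $tv(K_1)\le C\sqrt{2(u+1)\varepsilon}$.*

## 5. Optimality of the Approximation Ratio

We use the following result of Dinur *et al.* [15]. For each fixed $u\ge3$ and $\varepsilon>0$, it is NP-hard to approximate the minimum vertex cover of a $u$-uniform hypergraph within the factor $u-1-\varepsilon$.

**Theorem 2.** *Fix $u\ge3$ and $1\le R<u-1$. Unless P = NP, no on-line polynomial algorithm guarantees*
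$$h(K)^2\le R\inf_{K^*}h(K^*)^2$$
*on all instances with $u$ unobservable controllable events. This holds even for probabilistically controllable specifications and one observable event. The same statement holds with $tv$ in place of $h^2$.*

*Proof.* Take a $u$-uniform hypergraph with $N$ vertices and $M\ge1$ edges, and order the vertices within each edge. Fix a small rational $\varepsilon>0$ and put $w=1/(N+128NM)$. Let $1/\kappa$ be the least integer with $\sqrt{2u\kappa}\le\varepsilon w$, and put $\lambda=\varepsilon^2\kappa/2$.

The events $\sigma_1,\dots,\sigma_u$ are controllable and unobservable. There are also an unobservable event $a$ and an observable event $o$, both uncontrollable.

The plant has one branch for each vertex and one for each edge. It selects the $k$th branch by the initial string $a^{k-1}o$. Each vertex branch has probability $w$, and each edge branch has probability $128Nw$. For $1\le i\le M$, *phase $i$* is the period $o^i$.

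- Consider the branch of a vertex in phase $i$. If it is the $j$th vertex of edge $i$, the branch has a $\sigma_j$-loop of probability $1-\lambda$ and executes $o$ with probability $\lambda$. Otherwise it executes $o$ with probability $1$. After phase $M$ it terminates.
- The branch of edge $i$ executes $o$ with probability $1$ until it reaches phase $i$. There it has the loops $\sigma_1,\dots,\sigma_u$, each of probability $1/u$.

The specification is identical, except that the loops of the edge branches have probability $(1-\kappa)/u$. It is a probabilistically controllable sublanguage, and the instance has polynomial size.

Call either $h^2$ or $tv$ the *cost*. The selection of a branch is uncontrollable and is recorded in the run. So the cost is the weighted sum of the costs of the branches.

*From a cover to a supervisor.* Take a minimum cover, of size $k^*\ge1$. In phase $i$, choose $j$ such that the $j$th vertex of edge $i$ is in the cover. Set $y_{\sigma_j}=u\kappa$, and block nothing else. The branches of vertices outside the cover then have cost $0$.

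At the looping state of an edge branch, the termination probability is exactly $\kappa$. The local loss of Case H satisfies
$$\ell\le\frac12\sum_{\sigma}\frac{(p(\sigma)-r(\sigma))^2}{p(\sigma)}=\frac{(u-1)\kappa^2}{2(1-\kappa)}\le u\kappa^2.$$
For this branch, $1-h^2=\kappa+(1-\ell-\kappa)(1-h^2)$. Hence $h^2=\ell/(\ell+\kappa)\le u\kappa$, and by (4) its cost is at most $\varepsilon w$. The total cost is at most $(1+\varepsilon)wk^*$.

*From a supervisor to a cover.* Given $K$, form a set $S$ of vertices by including the $j$th vertex of edge $i$ whenever $y_{\sigma_j}(o^i)\ge\kappa/2$.

Suppose that $S$ misses an edge. In that edge's branch, the closed loop terminates with probability less than $\kappa/2$ per turn. It therefore completes $1/\kappa$ turns with probability at least $1/2$. The specification does so with probability $(1-\kappa)^{1/\kappa}<3/8$. This branch has $tv\ge1/8$ and $h^2\ge1/128$, so the total cost is at least $Nw$. In this case we output all $N$ vertices.

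Otherwise we output the cover $S$. The branch of a vertex in $S$ passes the phase responsible for its inclusion with probability at most
$$\frac{\lambda}{\lambda+(1-\lambda)\kappa/2}\le\varepsilon^2.$$
Under the specification it passes almost surely. By Cauchy–Schwarz, its cost is at least $1-\varepsilon$.

In both cases we obtain a cover of size at most the cost of $K$ divided by $(1-\varepsilon)w$. Only the vectors $y(o),\dots,y(o^M)$ are needed. An on-line polynomial algorithm with ratio $R$ would thus approximate the minimum cover within $R(1+\varepsilon)/(1-\varepsilon)$. For small $\varepsilon$ this is a constant below $u-1$, and [15] gives P = NP. ∎

## 6. Conclusions

We have studied how closely an efficient probabilistic P-supervisor can approach a probabilistic sublanguage of the plant, in the model of [1]. The results are as follows.

1. An on-line polynomial supervisor attains the least Hellinger distance up to a factor $O(\sqrt{u+1})$, where $u$ is the number of unobservable controllable events.
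2. This order cannot be improved unless P = NP.
3. For the undiscounted bisimilarity distance, an absolute constant factor is attained for every $u$.

Two questions remain open. The memory bound for our supervisor grows with $\log|t|$, and we have not determined whether finite-state supervisors give the same guarantees. For total variation, Corollary 1 loses a square root, and we do not know whether a ratio depending only on $u$ is attainable in polynomial time.

## Appendix A. Proof of Lemma 3

Couple the original and the reduced chain so that they agree until a trap is entered. In a trap $R$ of the original chain, $\sum_\sigma p_v(\sigma)=1$, and hence $g_v=p_v$ on $\Sigma$. Let $t$ be the observation at which the run is trapped.

If $y(t)$ vanishes on $\Sigma_R$, there is no further loss in either chain. Otherwise some state of $R$ has $\ell_v(y(t))>0$. The original chain almost surely visits this state infinitely often, so the integrand of $\Phi$ equals $1$. Outside traps, $z_v\le6\ell_v+\zeta$ by Lemma 2. Therefore
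$$\Psi(K)\le6\Phi(K)+B\sum_n\zeta_n\le6\Phi(K)+\eta.$$

For the second inequality, let $y^\circ(t)$ be the blocking vectors of $K^\circ$. Outside traps, Lemma 2 gives
$$\ell_v(y^\circ(t))\le8z_v(y^\circ(t))\le8z_v(y(t))+32|\Sigma|\xi.$$
By (7), these steps contribute at most $8\Psi(K)+32\eta$ to $\Phi(K^\circ)$.

The steps inside traps contribute at most the probability of entering a trap $R$ at an observation $t$ for which $y^\circ(t)$ does not vanish on $\Sigma_R$. On this event, $y_\sigma(t)>4|\Sigma|\xi$ for some $\sigma\in\Sigma_R$. At the reduced state $R$, the vector $y(t)$ then lowers the probability of $\sigma$ by at least $2\xi$, and raises that of $\bot$ from $\xi$ to at least $3\xi$. Thus $z_R(y(t))\ge\xi/2$ in both cases.

The reduced state is visited at least $1/\xi$ times with probability $(1-\xi)^{1/\xi-1}>1/3$. So, conditionally on the event above, the integrand of $\Psi(K)$ has expectation at least $1/6$. The event therefore has probability at most $6\Psi(K)$, and $\Phi(K^\circ)\le14\Psi(K)+32\eta$. ∎
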